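# The Price of Universal Average-Case Optimality Without Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

On random quadratics whose spectral density is positive on $[\ell,L]$ with $\ell>0$, Polyak momentum (PM) attains the optimal average-case rate without knowing the density. We show that this universality does not extend to $\ell=0$ for any method with predetermined coefficients, and we compute how much is lost. For every such method there is a continuous nondecreasing density, positive on $(0,L]$, on which $t$ iterations are infinitely often worth fewer than $(\frac\pi2+\delta)\,t/\log t$ iterations of the average-case optimal method, where $\delta>0$ is arbitrary. The constant $\pi/2$ is sharp. A restarted and averaged form of PM, given only $L$ and the budget $t$, attains it uniformly over densities satisfying a no-gap condition. If errors below $t^{-c}$ are ignored, for a fixed $c\ge4$, both statements hold with $\log\log t$ in place of $\log t$.

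## 1 Introduction

Average-case analysis measures an optimization method by its expected error on a random problem. On quadratics, the method that minimizes this error is determined by the expected spectral distribution of the Hessian (Pedregosa and Scieur, 2020). This distribution is rarely known, so it matters how much is lost by ignoring it.

Scieur and Pedregosa (2020) showed that under strong convexity, asymptotically nothing is lost. If the density is positive on $[\ell,L]$ with $\ell>0$, the parameters of the optimal method converge to those of PM, and the two methods have the same linear rate. Hence $t$ iterations of PM are worth $(1-o(1))t$ optimal iterations.

They left open the case $\ell=0$, which includes large least squares problems with a square matrix. Later work found optimal methods for densities that follow a known power law near zero (Cunha et al., 2022). This leaves the question of universality.

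> **Question.** When the spectrum touches zero, how many iterations of the average-case optimal method can be matched by $t$ iterations of a method that does not know the density?

Our **main contribution** is the answer $(\frac\pi2+o(1))\,t/\log t$, for methods with predetermined coefficients and densities satisfying a no-gap condition (Theorem 1). The lower bound allows unlimited memory and knowledge of the budget $t$. The matching method runs PM in epochs whose lengths are proportional to $1,\frac12,\frac13,\dots$

Under the same condition, we also bound from both sides the number of iterations needed to serve any finite family of densities (Theorem 2). It follows that universality already fails on power laws and on exponential tails (Corollary 3).

### 1.1 Related work

**Average-case analysis at $\ell=0$.** Paquette et al. (2023) computed average-case rates of classical methods under the Marchenko–Pastur law. Methods based on Jacobi polynomials are tuned to a power law at zero (Brakhage, 1987; Berthier et al., 2020; Velikanov and Yarotsky, 2024). The closest work is that of Cunha et al. (2022). They show that for power-law edges the exponents determine the rate, and they study the robustness of particular methods, including Nesterov's. We bound all predetermined methods at once and do not assume a power law.

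**Unknown strong convexity.** Arjevani and Shamir (2016) proved that, in the worst case, oblivious methods cannot attain the accelerated linear rate without knowing $\ell$. Restart schemes that compare function values attain it up to logarithmic factors (Roulet and d'Aspremont, 2020). Our benchmark knows the whole density. Our schedule is similar in spirit to the universal restarts of Luby et al. (1993).

**Fast decreasing polynomials.** Our tools are classical. Lemma 1 is a form of the easy half of Szegő's extremal theorem (Szegő, 1975). Products of sinc functions were used to obtain fast decay by Ingham (1934). Ivanov and Totik (1990) determined, up to constants, the least degree of a polynomial under a monotone pointwise envelope, and Totik (1994) found best constants for power envelopes. For the pointwise envelope $e^{-s\sqrt\lambda}$, the order $s\asymp t/\log t$ follows from that theory, and Theorem 2 is an average-case counterpart of the Ivanov–Totik theorem. What is new here is the comparison with the optimal method of every density in a nonparametric class, with its sharp constant and its $\log\log t$ regime.

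**Notation.** We normalize $L=1$. The set $\mathcal P_t$ consists of the real polynomials of degree at most $t$ with $P(0)=1$. Logarithms are natural, and $\log^+=\max(\log,0)$.

## 2 Average-Case Analysis When the Spectrum Touches Zero

We consider
$$\min_{\boldsymbol x\in\mathbb R^d}\ f(\boldsymbol x)=\tfrac12(\boldsymbol x-\boldsymbol x^\star)^\top\boldsymbol H(\boldsymbol x-\boldsymbol x^\star),\tag{OPT}$$
where $\boldsymbol H$ is a random symmetric matrix with expected spectral distribution $\mu$ on $[0,1]$. The vector $\boldsymbol x_0-\boldsymbol x^\star$ is independent of $\boldsymbol H$ and has second moment $\boldsymbol I/d$. Every $\mu$ occurs, for instance with diagonal $\boldsymbol H$.

### 2.1 Tools: residual polynomials and densities without gaps

A *predetermined method* adds to $\boldsymbol x_0$ a linear combination of past gradients, with coefficients fixed in advance. After $t$ gradients, its output satisfies $\boldsymbol x_t-\boldsymbol x^\star=P_t(\boldsymbol H)(\boldsymbol x_0-\boldsymbol x^\star)$ for some $P_t\in\mathcal P_t$. Therefore (Pedregosa and Scieur, 2020)
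$$\mathbb E\|\boldsymbol x_t-\boldsymbol x^\star\|^2=\int P_t^2\,d\mu .$$
We impose no relation between the polynomials $P_t$, so the coefficients may depend on the budget. The average-case optimal method has error
$$e_s(\mu)=\min_{P\in\mathcal P_{\lfloor s\rfloor}}\int P^2\,d\mu .$$

If $\mu$ is almost a point mass, the optimal method almost finishes in one step. A meaningful comparison therefore needs an assumption that rules out near-gaps.

**Definition 1 (No-gap condition).** Let $k\ge1$ be an integer. A probability measure with density $w$ and distribution function $N(\lambda)=\mu([0,\lambda])$ belongs to $\mathcal M_k$ if
$$k\,\lambda\,w(\lambda)\ge(1-\lambda)^{2k}N(\lambda)\quad\text{for almost every }\lambda\in(0,1).\tag{1}$$

**Example 1.** Every nondecreasing density is in $\mathcal M_1$. So is the exponential tail $N(\lambda)=\exp(1-\lambda^{-\alpha})$ for $\alpha\ge1$. A density lying between two positive multiples of $\lambda^{p-1}(1-\lambda)^{q-1}$, with $p,q>0$, is in $\mathcal M_k$ for large $k$. This covers the Marchenko–Pastur law of a square matrix.

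Put $\nu=4^{-k}/k$. Condition (1) gives $(\log N)'\ge\nu/\lambda$ on $(0,\frac12]$ wherever $N>0$. Hence
$$N(r\lambda)\le r^\nu N(\lambda)\qquad(0<r\le1,\ \lambda\le\tfrac12).\tag{2}$$

### 2.2 Polyak momentum and harmonic restarts

At $\ell=0$, PM reads
$$\boldsymbol x_1=\boldsymbol x_0-2\nabla f(\boldsymbol x_0),\qquad \boldsymbol x_{i+1}=\boldsymbol x_i+(\boldsymbol x_i-\boldsymbol x_{i-1})-4\nabla f(\boldsymbol x_i).\tag{PM}$$
With $\lambda=\sin^2(\theta/2)$ and $\theta\in[0,\pi]$, its polynomials are $\cos i\theta$. Its expected error thus tends to $1/2$ for every density.

**Remark 1.** The optimal parameters still converge to those of (PM) when $w>0$ almost everywhere. This follows from a standard chain-sequence argument (Chihara, 1978). Let $m_t,h_t>0$ be the optimal momentum and step-size. Rakhmanov's theorem (1983), applied to $\lambda\,d\mu$, gives
$$\frac{1+m_t}{h_t}\to\frac12,\qquad \frac{m_t}{h_th_{t-1}}\to\frac1{16}.$$
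So $y_t=m_t/(1+m_t)$ satisfies $y_t(1-y_{t-1})\to\frac14$. Its upper and lower limits both solve $y(1-y)=\frac14$, whence $m_t\to1$ and $h_t\to4$. At $\ell=0$, the optimal methods thus converge to a method that does not solve the problem.

Averaging restores convergence. An *epoch of length $n$* runs $n$ steps of (PM) and returns $(\boldsymbol x_0+2\boldsymbol x_1+\dots+2\boldsymbol x_n)/(2n+1)$. Its polynomial is
$$D_n(\lambda)=\frac{\sin((n+\frac12)\theta)}{(2n+1)\sin(\theta/2)},\qquad |D_n(\lambda)|\le\min\Big\{1,\frac1{(2n+1)\sqrt\lambda}\Big\}.\tag{3}$$

Fix tolerances $\varepsilon_t\in[0,t^{-4}]$, below which errors are ignored, and set
$$M=\min\{t,\log(1/\varepsilon_t)\},\qquad\Lambda=\log M,\qquad s_t=\frac\pi2\cdot\frac t\Lambda .$$
The choice $\varepsilon_t=0$ gives $\Lambda=\log t$, and $\varepsilon_t=t^{-c}$ gives $\Lambda\sim\log\log t$. In all cases $\Lambda\to\infty$, uniformly in the tolerances.

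**Definition 2 (PM with harmonic restarts).** For $t$ large enough that $\Lambda>4$, let
$$m=\lfloor t/\sqrt\Lambda\rfloor,\qquad J=\lceil M\Lambda\rceil,\qquad b=\frac{t-2m}{1+\log J}.$$
Run $m$ steps of gradient descent with step-size $1$, then one epoch of length $m$, then epochs of lengths $\lfloor b/j\rfloor$ for $j=1,\dots,J$. Each stage starts from the output of the previous one.

This method uses at most $2m+b(1+\log J)=t$ gradients. Its polynomial is
$$U_t=(1-\lambda)^m\,D_m\,V,\qquad V=\prod_{j=1}^JD_{\lfloor b/j\rfloor}.$$

## 3 Every Universal Road Has a Toll

> **Main result**
>
> **Theorem 1.** Let $\delta\in(0,1)$ and $\varepsilon_t\in[0,t^{-4}]$.
>
> **(a) Lower bound.** Let $P_t\in\mathcal P_t$ be arbitrary, and let $t_1$ be sufficiently large in terms of $\delta$. There is a distribution $\mu\in\mathcal M_1$, with a continuous nondecreasing density that is positive on $(0,1]$, such that
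> $$\int P_t^2\,d\mu>\max\{e_{(1+\delta)s_t}(\mu),\ \varepsilon_t\}$$
> for $t=t_1$ and for infinitely many other $t$.
>
> **(b) Upper bound.** For all $t$ sufficiently large in terms of $k$ and $\delta$, PM with harmonic restarts satisfies
> $$\int U_t^2\,d\mu\le\max\{e_{(1-\delta)s_t}(\mu),\ \varepsilon_t\}\qquad\text{for every }\mu\in\mathcal M_k .$$

The idea is that a polynomial has a limited budget of decay, which it must share among the scales of the spectrum. The optimal method can spend it on the scale that matters for its density. A universal method must spread it over about $\Lambda$ scales. The proof has three steps.

- Step 0 establishes the budget inequality.
- Step 1 constructs densities that exhaust the budget, which proves (a).
- Step 2 shows that harmonic restarts use the budget efficiently, which proves (b).

### Step 0: The budget inequality

For $a\in(0,1)$, let $\rho(a)=\frac{1-\sqrt a}{1+\sqrt a}$ be the rate of PM on $[a,1]$, and let $g(a)=-\log\rho(a)=2\operatorname{artanh}\sqrt a$. From $\tanh y\le y\le\sinh y$ we get
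$$2\sqrt a\le g(a)\le\frac{2\sqrt a}{\sqrt{1-a}}.\tag{4}$$

**Lemma 1.** Let $P\in\mathcal P_t$ and $a\in(0,1)$. Then
$$\int_a^1P^2\,\frac{d\lambda}\lambda\ge\rho(a)^{2t+1}.\tag{5}$$
Moreover, let $\varphi\ge1$ be bounded and measurable on $[a,1]$. If $\int_a^1P^2\varphi\,\frac{d\lambda}\lambda\le1$, then
$$\frac1{2\pi}\int_a^1\frac{\log\varphi(\lambda)}{\lambda^{3/2}}\,d\lambda\le2t+1.\tag{6}$$

*Proof.* The Green function of the complement of $[a,1]$, with pole at infinity, equals $g(a)$ at the origin. The harmonic measure seen from the origin is the probability measure
$$d\omega=\frac{\sqrt a\,d\lambda}{\pi\lambda\sqrt{(\lambda-a)(1-\lambda)}}.$$
For a polynomial $S$ of degree at most $n$, subtracting $n$ times the Green function from $\log|S|$ gives a subharmonic function that is bounded above off $[a,1]$. Hence $\int\log|S|\,d\omega\ge\log|S(0)|-n\,g(a)$.

Take $S=P^4(\lambda-a)(1-\lambda)$, so that $n=4t+2$ and $|S(0)|=a$. By Jensen's inequality,
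$$\int_a^1P^2\varphi\,\frac{d\lambda}\lambda=\frac\pi{\sqrt a}\int|S|^{1/2}\varphi\,d\omega\ \ge\ \pi\,\rho(a)^{2t+1}\exp\int\log\varphi\,d\omega .$$
The choice $\varphi=1$ gives (5). If the left side is at most $1$, then $\int\log\varphi\,d\omega\le(2t+1)g(a)$. This implies (6), because $\log\varphi\ge0$ and, by (4),
$$\frac{d\omega}{d\lambda}\ge\frac{\sqrt a}{\pi\lambda^{3/2}\sqrt{1-a}}\ge\frac{g(a)}{2\pi\lambda^{3/2}}.\qquad\blacksquare$$

### Step 1: Densities that exhaust the budget

We first find a small step function that is hard for a given polynomial and easy for one of lower degree.

**Lemma 2.** Let $\beta\in(0,\frac12]$, let $t$ be sufficiently large in terms of $\beta$ and $\delta$, and let $P\in\mathcal P_t$. There are $a\in(0,\beta/2]$, $c\in(0,1/t]$, a positive $\bar\varepsilon\ge\varepsilon_t$, and $Q\in\mathcal P_{\lfloor(1+\delta)s_t\rfloor}$ such that

1. $c\int_a^1P^2\,d\lambda>\bar\varepsilon$;
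2. $c\int_a^1Q^2\,d\lambda\le\bar\varepsilon/4$;
3. $Q^2\le1$ on $[0,1]$, and $Q^2\le\bar\varepsilon/4$ on $[\beta,1]$.

*Proof.* Set
$$\sigma=\lceil(1+\tfrac\delta2)s_t\rceil,\qquad n=\lceil\sigma/\Lambda\rceil,\qquad\bar\varepsilon=\max\{\varepsilon_t,e^{-n/\Lambda}\}.$$
For each integer $u$ between $u_0=\lceil8\Lambda\rceil$ and $u_1=\lfloor M/\Lambda^4\rfloor$, define the candidate
$$a_u=\Big(\frac u{2\sigma}\Big)^2,\qquad c_u=\frac{\bar\varepsilon\,n^2e^{2u}}{16}.$$

*All candidates are small.* We have $a_u\le\Lambda^{-6}\le\beta/2$ for large $t$. Since $n/\Lambda\ge t/\Lambda^3$, we also have $\bar\varepsilon\le t^{-4}$ and $\log(1/\bar\varepsilon)\ge M/\Lambda^3$. So $n^2\le t^2\le\bar\varepsilon^{-1/2}$ and $e^{2u}\le\bar\varepsilon^{-1/4}$. This gives $c_u\le\bar\varepsilon^{1/4}\le1/t$.

*All candidates satisfy 2 and 3.* Let $C_u\in\mathcal P_\sigma$ be the normalized Chebyshev polynomial of $[a_u,1]$. It satisfies $|C_u|\le1$ on $[0,1]$ and $|C_u|\le2\rho(a_u)^\sigma\le2e^{-u}$ on $[a_u,1]$. Take
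$$Q=C_u\,D_n^2\,(1-\lambda)^n,$$
whose degree $\sigma+3n$ is at most $(1+\delta)s_t$ for large $t$. By (3), $\int_0^1D_n^4\,d\lambda\le2/(2n+1)^2\le n^{-2}$, which gives 2. Property 3 follows from $e^{-2\beta n}\le\frac14e^{-n/\Lambda}$.

*Some candidate satisfies 1.* Suppose that none does. Since $n/\sigma\ge1/\Lambda$ and $u\ge8\Lambda$, we have $c_ua_u\ge\bar\varepsilon e^{2u}$. Therefore $e^{2u}\int_{a_u}^1P^2\,\frac{d\lambda}\lambda\le1$ for every $u$. There are at most $M$ candidates, so
$$\varphi=\frac1M\sum_{u=u_0}^{u_1}e^{2u}\,\mathbf 1_{[a_u,1]}$$
satisfies $\int P^2\varphi\,\frac{d\lambda}\lambda\le1$.

On $[a_{u_0},1]$ we have $\varphi\ge1$. On $[a_{u_0},a_{u_1}]$, the term $u=\lfloor2\sigma\sqrt\lambda\rfloor$ gives $\log\varphi\ge4\sigma\sqrt\lambda-2-\Lambda$. Now (6) yields
$$2t+1\ge\frac1{2\pi}\Big(8\sigma\log\frac{u_1}{u_0}-\frac{4\sigma(2+\Lambda)}{u_0}\Big)=\Big(\frac4\pi-o(1)\Big)\sigma\Lambda\ge(2+\delta-o(1))\,t .$$
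This is false for large $t$. $\blacksquare$

*Proof of Theorem 1(a).* Apply Lemma 2 to $P_{t_i}$ at times $t_1<t_2<\cdots$, and call its outputs $a^{(i)},c^{(i)},\bar\varepsilon_i,Q_i$. Use $\beta_1=\frac12$ and $\beta_{i+1}=a^{(i)}$. For $j\ge2$, choose $t_j$ large enough for the lemma and so that $1/t_j\le2^{-j-2}\min_{i<j}\bar\varepsilon_i$. Then
$$\sum_{j>i}c^{(j)}\le\bar\varepsilon_i/4,\qquad\sum_{j\ge1}c^{(j)}<1.$$

Choose a continuous nondecreasing $\chi_i$ with $0\le\chi_i\le\mathbf 1_{[a^{(i)},1]}$ and $\chi_i=1$ on $[2a^{(i)},1]$. Take it close enough to the indicator that $c^{(i)}\int P_{t_i}^2\chi_i\,d\lambda>\bar\varepsilon_i$. Let $\mu$ have density
$$w=c^{(0)}(\lambda-\tfrac12)_++\sum_{i\ge1}c^{(i)}\chi_i,$$
where $c^{(0)}>0$ makes the total mass one. This density is continuous and nondecreasing. It is positive on $(0,1]$ because $a^{(i)}\to0$.

By construction, $\int P_{t_i}^2\,d\mu>\bar\varepsilon_i\ge\varepsilon_{t_i}$. To bound $\int Q_i^2\,d\mu$, split $w$ into three parts:

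- The terms of index below $i$ are supported in $[\beta_i,1]$ and have mass at most one. They contribute at most $\bar\varepsilon_i/4$, by property 3.
- Term $i$ contributes at most $\bar\varepsilon_i/4$, by property 2.
- The later terms have mass at most $\bar\varepsilon_i/4$, and $Q_i^2\le1$.

Hence $e_{(1+\delta)s_{t_i}}(\mu)<\bar\varepsilon_i$. $\blacksquare$

**Remark 2.** The proof of Lemma 2 shows that $\int P^2\varphi\,\frac{d\lambda}\lambda>1$ for every $P\in\mathcal P_t$, with $\varphi$ independent of $P$. Taking expectations extends (a) to random coefficients drawn independently of the problem.

### Step 2: Harmonic restarts attain the bound

**Lemma 3.** For every $\gamma\in(0,1)$ there are $K\ge1$ and $\lambda_1\in(0,\frac12]$ such that, for all $b>0$, $J\ge1$ and $\lambda\in[0,\lambda_1]$,
$$|V(\lambda)|\le K\max\big\{e^{-(1-\gamma)\pi b\sqrt\lambda},\ e^{-J/K}\big\}.$$

*Proof.* Write $\operatorname{sinc}x=\sin x/x$ and $F(v)=|\operatorname{sinc}(1/v)|$. The classical Poisson representation
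$$\log\frac{\sinh y}y=y+\frac y\pi\int_{\mathbb R}\frac{\log|\operatorname{sinc}x|}{x^2+y^2}\,dx$$
holds for $y>0$. Divide by $y$, let $y\downarrow0$, and substitute $v=1/x$. This gives $\int_0^\infty\log F\,dv=-\pi/2$. By monotone convergence, there are $A>1$ and $\kappa>0$ with
$$\int_{1/A}^A\log(F+\kappa)\,dv<-(1-\gamma)\frac\pi2.\tag{7}$$

Put $z=b\theta$, so that $2b\sqrt\lambda\le z\le\pi b\sqrt\lambda$. The number $(\lfloor b/j\rfloor+\frac12)\theta$ is within $\theta/2$ of $z/j$, and sinc is Lipschitz. By (3), we can choose $\lambda_1$ depending only on $\kappa$ so that
$$|D_{\lfloor b/j\rfloor}(\lambda)|\le F(j/z)+\kappa\qquad(0<\lambda\le\lambda_1).$$
The integrand in (7) is continuous, so its Riemann sums converge. Hence there is $z_0$ such that
$$\sum_{z/A\le j\le Az}\log\big(F(j/z)+\kappa\big)\le-(1-\gamma)\frac{\pi z}2\qquad(z\ge z_0).$$

Every factor of $V$ has modulus at most one, so any of them may be discarded. There are three cases.

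- If $z_0\le z\le J/A$, the last two displays give $|V|\le e^{-(1-\gamma)\pi b\sqrt\lambda}$.
- If $z<z_0$, then $|V|\le1\le e^{\pi z_0/2}e^{-\pi b\sqrt\lambda}$.
- If $z>J/A$, then (3) gives $|D_{\lfloor b/j\rfloor}|\le j/(b\sqrt\lambda)\le\pi j/z\le1/e$ for all $j\le J/(e\pi A)$. So $|V|\le e^{1-J/(e\pi A)}$. $\blacksquare$

*Proof of Theorem 1(b).* Let $s=\lfloor(1-\delta)s_t\rfloor$, $n=2s+2k+1$ and $e_s=e_s(\mu)$. Note that $s\to\infty$ and $m/s\to\infty$. All estimates below are uniform over $\mu\in\mathcal M_k$ and over the tolerances.

*The optimal error controls the distribution function.* Let $P$ attain $e_s$. Use (1), then apply (5) to $(1-\lambda)^kP$. This gives
$$k\,e_s\ge N(a)\int_a^1(1-\lambda)^{2k}P^2\,\frac{d\lambda}\lambda\ge N(a)\,\rho(a)^n\qquad(0<a<1).\tag{8}$$

Since $\pi b\sim2s/(1-\delta)$, we can fix $\gamma>0$ with $(1-\gamma)\pi b\ge2(1+2\gamma)s$ for large $t$. Take $K$ and $\lambda_1$ from Lemma 3. Decrease $\lambda_1$ so that $g(\lambda)\le2(1+\gamma)\sqrt\lambda$ on $[0,\lambda_1]$. On this interval, with $x=4s\sqrt\lambda$, we have for large $t$
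$$N(\lambda)\le C\,e_s\,e^{(1+\gamma)x},\qquad V(\lambda)^2\le K^2e^{-(1+2\gamma)x}+\varepsilon_t.\tag{9}$$
The first bound follows from (8), with $C$ depending only on $k$. The second follows from Lemma 3. Indeed, if $M=\log(1/\varepsilon_t)$, then $K^2e^{-2J/K}\le\varepsilon_t$. If $M=t$, then $J/K\ge\pi b$, and the first term of the maximum dominates.

Summing (9) over the sets $\{i\le x<i+1\}$ gives
$$\int_0^{\lambda_1}V^2\,d\mu\le\varepsilon_t+CK^2e_s\sum_{i\ge0}e^{(1+\gamma)(i+1)-(1+2\gamma)i}=\varepsilon_t+O(e_s).\tag{10}$$
We now split $\int U_t^2\,d\mu$ into three ranges.

*Small eigenvalues.* By (2) and (9), the range $[0,\frac1{sm}]$ contributes at most
$$N\big(\tfrac1{sm}\big)\le(s/m)^\nu N(s^{-2})=o(e_s).$$

*Intermediate eigenvalues.* On $[\frac1{sm},\lambda_1]$ we have $D_m^2\le s/(4m)=o(1)$. By (10), this range contributes $o(e_s+\varepsilon_t)$.

*Large eigenvalues.* Integrate by parts, then use (8) and $1/\rho(\lambda)\le4/(1-\lambda)$:
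$$\int_{\lambda_1}^1(1-\lambda)^{2m}\,d\mu\le\int_{\lambda_1}^12m(1-\lambda)^{2m-1}N\,d\lambda\le k\,e_s\,4^n\,\frac{2m}{2m-n}\,(1-\lambda_1)^{2m-n}.$$
This is $o(e_s)$ because $m/n\to\infty$.

The total is $o(e_s+\varepsilon_t)$, which proves (b). $\blacksquare$

## 4 Expected Convergence Rates for General Tails

Theorem 1 concerns a user who knows almost nothing about the density. We now suppose that the density belongs to a known finite family. A family with one member gives the complexity of the average-case optimal method itself.

**Theorem 2.** Let $\mathcal F\subset\mathcal M_k$ be finite and nonempty. Give each $\mu\in\mathcal F$ a target $\varepsilon_\mu\in(0,1)$, and let $\varepsilon_{\min}$ be the smallest target. Let $T$ be the least $t$ for which a single $P\in\mathcal P_t$ satisfies $\int P^2d\mu\le\varepsilon_\mu$ for all $\mu\in\mathcal F$. Define
$$G(\lambda)=\max_{\mu\in\mathcal F}\log^+\frac{N_\mu(\lambda)}{\varepsilon_\mu},\qquad I=\int_0^1\frac{G(\lambda)}{\lambda^{3/2}}\,d\lambda .$$
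Then, with $C$ depending only on $k$,
$$\frac IC-1\le T\le C\Big(I+\log\frac1{\varepsilon_{\min}}+1\Big).$$

*Proof.* Let $R=\max_\mu N_\mu/\varepsilon_\mu$, which is continuous and nondecreasing. For integers $j\ge-1$ with $e^j\le R(1)$, let $q_j$ be the first point where $R=e^j$. Since $R$ inherits (2), for every $A\ge0$,
$$\lambda\le\tfrac12\ \text{ and }\ R(\lambda)\le e^A\quad\Longrightarrow\quad q_{-1}\ge e^{-(A+1)/\nu}\lambda.\tag{11}$$

*Upper bound.* Take $P=\prod_jD_{\lceil2/\sqrt{q_j}\rceil}$. By (3), $P^2\le16^{-(j+2)}$ on $[q_j,1]$. The interval from $q_j$ to $q_{j+1}$, or to $1$ for the last index, has $\mu$-mass at most $e^{j+1}\varepsilon_\mu$. Hence
$$\int P^2d\mu\le\frac{\varepsilon_\mu}e\sum_{i\ge0}\Big(\frac e{16}\Big)^i<\varepsilon_\mu .$$
The degree of $P$ is at most $3\sum_jq_j^{-1/2}$. The number of $j\ge1$ with $q_j\le\lambda$ is at most $G(\lambda)$, so
$$\sum_{j\ge1}q_j^{-1/2}\le \frac I2+G(1),\qquad G(1)=\log\frac1{\varepsilon_{\min}}.$$
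To bound the terms $j=-1,0$, apply (11) with $A=1$ and $\lambda=\min\{q_1,\frac12\}$, reading $q_1=1$ if it is undefined.

*Lower bound.* Let $P\in\mathcal P_T$ meet all the targets, and put $Q=(1-\lambda)^kP$. Apply (1) to a measure attaining $R(q_j)$. This gives $e^j\int_{q_j}^1Q^2\,\frac{d\lambda}\lambda\le k$. Since $\sum_{j\ge0}e^{-j/2}<3$, the function
$$\varphi=\frac1{3k}\sum_{j\ge0}e^{j/2}\,\mathbf 1_{[q_j,1]}$$
satisfies $\int Q^2\varphi\,\frac{d\lambda}\lambda\le1$.

Let $A=2+4\log(3k)$. Let $a$ be the first point where $G=A$, or $a=1$ if there is none. For $a<\lambda\le1$ we have $\log\varphi\ge\frac{G-1}2-\log(3k)\ge G/4$. So (6) gives
$$I':=\int_a^1G\,\lambda^{-3/2}\,d\lambda\le8\pi(2T+2k+1).$$
By (11) with $\lambda=\min\{a,\frac12\}$, the remainder satisfies $I-I'\le2Aq_0^{-1/2}\le Ca^{-1/2}$. Finally, $2A(a^{-1/2}-1)\le I'$. Together these give $I\le C(T+1)$. $\blacksquare$

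For one fixed $\mu\in\mathcal M_k$ whose support contains $0$, we have $I/\log(1/\varepsilon)\to\infty$ as $\varepsilon\to0$. The number of iterations that the optimal method needs to reach error $\varepsilon$ is then
$$T\asymp\int_0^1\log^+\!\Big(\frac{\mu([0,\lambda])}\varepsilon\Big)\frac{d\lambda}{\lambda^{3/2}}\qquad(\varepsilon\to0),$$
with constants depending only on $k$.

## 5 Discussion: Power Laws and Exponential Tails

The density in Theorem 1(a) is built against the method. Universality also fails on familiar densities. Define the *efficiency* of a predetermined method on $\mu$ by
$$\eta(\mu)=\sup\Big\{\eta\in[0,1]:\int P_t^2\,d\mu\le e_{\eta t}(\mu)\text{ for all large }t\Big\},$$
with $\sup\emptyset=0$. When $\ell>0$, PM has efficiency $1$ on every positive density on $[\ell,1]$.

**Corollary 3.** There is an absolute constant $C$ such that every predetermined method satisfies the following.

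1. For the power laws $\mu_p$ with $N(\lambda)=\lambda^p$ and every integer $n\ge2$,
$$\min_{p\in\{1,\dots,n\}}\eta(\mu_p)\le\frac C{\log n}.$$
2. For the exponential tails $\tau_\alpha$ with $N(\lambda)=\exp(1-\lambda^{-\alpha})$,
$$\sum_{\alpha\in[1,2]}\eta(\tau_\alpha)\le C.$$
In particular, the efficiency is zero for all but countably many $\alpha\in[1,2]$.

*Proof.* All these measures lie in $\mathcal M_1$, so the constants in Theorem 2 are absolute.

*Part 1.* For $\mu_p$ alone with target $\varepsilon$, we have $I\le4p\,\varepsilon^{-1/(2p)}$ and $\log(1/\varepsilon)\le2p\,\varepsilon^{-1/(2p)}$. The upper bound of Theorem 2 therefore gives $e_s(\mu_p)\le(C_0p/s)^{2p}$.

Let $0<\eta<\min_{p\le n}\eta(\mu_p)$ and $s=\eta t$. For large $t$, the polynomial $P_t$ meets the $n$ targets $(C_0p/s)^{2p}$. For this family, $G(\lambda)\ge2p$ whenever $\sqrt\lambda\ge eC_0p/s$. Hence
$$I\ge\sum_{p=1}^n4\Big(\frac s{eC_0p}-1\Big)\ge\frac{4\eta t}{eC_0}\log n-4n .$$
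Theorem 2 gives $I\le C(t+1)$. Letting $t\to\infty$ proves the claim.

*Part 2.* For $\tau_\alpha$ alone with target $e^{1-B}$, where $B>1$, we have $G=(B-\lambda^{-\alpha})_+$. Hence $T\le C_1B^{1+1/(2\alpha)}$.

Take finitely many exponents of positive efficiency, and numbers $0<\eta_\alpha<\eta(\tau_\alpha)$. Define $B_\alpha$ by $C_1B_\alpha^{1+1/(2\alpha)}=\eta_\alpha t$. For large $t$, the polynomial $P_t$ meets all the targets $e^{1-B_\alpha}$.

On the interval $[2B_\alpha^{-1/\alpha},4B_\alpha^{-1/\alpha}]$ we have $G\ge B_\alpha/2$. This interval thus contributes at least $\eta_\alpha t/(5C_1)$ to $I$. These intervals lie at the distinct scales $t^{-2/(2\alpha+1)}$, so they are disjoint for large $t$. The bound $I\le C(t+1)$ now gives the claim. $\blacksquare$

## 6 Conclusion and Perspectives

The two forms of universality found by Scieur and Pedregosa (2020) separate at $\ell=0$. The optimal parameters still converge to those of PM. However, no predetermined method stays within a constant factor of the optimal iteration count on all positive densities. Over each class $\mathcal M_k$, the best factor is $(\frac2\pi+o(1))\log t$. It falls to $(\frac2\pi+o(1))\log\log t$ when errors below $t^{-c}$, with $c\ge4$ fixed, are ignored.

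Two questions remain. First, our schedule depends on the budget $t$, and we do not know whether a single infinite schedule of momentum and step-size parameters attains the same constant. Second, the lower bound does not cover methods that compute their coefficients from the observed gradients, such as conjugate gradient. It would be useful to know how few inner products suffice to remove the logarithm.
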